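# On the Best Upper Bounds for the Maximum of a Semi-Lipschitz Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a deterministic sequential method which matches, within $\varepsilon$, the best upper bound for the maximum of a semi-Lipschitz function that any $N$ evaluations can give. On a totally bounded quasi-metric space whose distances are approximately realized by graphs of Hadwiger number at most $h$, the method uses $O(Nh\sqrt{\log h})$ evaluations times two logarithmic factors. For a bounded convex set of diameter $D$ in any asymmetric normed plane this is $O(N\log^2(2D/\varepsilon))$, with an absolute constant. The semi-Lipschitz constant used by the method may be the exact one. Conversely, every connected graph of Hadwiger number $h$ carries a path metric for which a factor $h$ is necessary. For deterministic methods, the product of the two logarithms is necessary on some spaces with $h\le7$, up to an iterated logarithm.

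**Mathematics Subject Classification (2020).** Primary 90C26; Secondary 05C83, 54E35, 68W25.

**Keywords.** Quasi-metric spaces, semi-Lipschitz functions, sequential methods, graph minors.

## 1. Introduction

Finitely many values of a semi-Lipschitz function give an upper bound for its maximum. The quality of the bound depends on where the values are taken, and the best points depend on the unknown function. It is therefore natural to ask how many more evaluations a sequential method needs than someone who knows these points in advance.

Let $(X,d)$ be a quasi-metric space: $d\ge0$ satisfies the triangle inequality, and $d(x,y)=d(y,x)=0$ iff $x=y$. We absorb the available semi-Lipschitz constant into $d$ and work with the class
$$\mathcal S=\{f:X\to\mathbb R:\ f(x)-f(y)\le d(x,y)\text{ for all }x,y\in X\}.$$
Throughout, $X$ has at least two points and is totally bounded for the metric $d^s(x,y)=\max\{d(x,y),d(y,x)\}$. Put $D=\sup d$. Let $n(\eta)$ be the least size of an *$\eta$-net*, that is, of a subset within $d^s$-distance $\eta$ of every point.

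For $f\in\mathcal S$ and a finite nonempty $Z\subset X$, put
$$M_f=\sup_X f,\qquad U_Zf(x)=\min_{z\in Z}\{f(z)+d(x,z)\},\qquad M(f,Z)=\sup_X U_Zf.$$
The function $U_Zf$ is the largest member of $\mathcal S$ agreeing with $f$ on $Z$. Hence the best upper bound for $M_f$ obtainable from $N$ values is
$$m_N(f)=\inf\{M(f,Z):1\le|Z|\le N\}.$$
A sequential method knows $(X,d)$ and chooses each point using the values already seen. Only evaluations of $f$ are counted.

The method of Piyavskii [11] and Shubert [13] evaluates $f$ at a maximum point of the current $U_Zf$. Mustăţa [10] extended it to quasi-metric spaces and proved that its upper bounds converge to $M_f$, under hypotheses which make $(X,d^s)$ compact.

On an interval with the usual metric, Hansen, Jaumard and Lu [7] proved that this method reaches an $\varepsilon$-accurate upper bound with at most $2n_B+1$ evaluations, where $n_B$ is the least possible number. For norms on $\mathbb R^m$, Bachoc, Cesari and Gerchinovitz [1] estimated the cost of certified maximization from both sides by an integral. Zhao [15] removed a logarithm from their lower estimate. These multivariate comparisons require a margin between the slope of $f$ and the constant used, at least near the maximum points, and they degenerate as the margin vanishes. For the eccentricity function of a graph, the sets with $M(f,Z)=M_f$ are the diameter certificates of Dragan, Ducoffe, Habib and Viennot [6], who point out the difficulty of finding small ones without knowing the function.

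We show that a purely combinatorial property of $(X,d)$ makes a comparison of the kind in [7] possible, with neither symmetry nor a margin. The *Hadwiger number* of a graph is the largest order of a complete minor. Graphs and minors are finite and simple.

**Definition 1.1.** Let $G$ be a connected undirected graph with $V(G)\subset X$. Denote by $d_G(x,z)$ the minimum of $\sum_i d(v_{i-1},v_i)$ over the paths $x=v_0,\dots,v_k=z$ of $G$. Thus $d_G\ge d$. For a finite $F\subset X$ and $\eta>0$, we call $G$ an *$(F,\eta)$-network* if $F\subset V(G)$ and $d_G\le d+\eta$ on $F\times F$.

We write $h(X,d)\le h$ if for all $F,\eta$ there is such a network with Hadwiger number at most $h$. For $\gamma\ge1$, the space is *$\gamma$-sparse* if for all $F,\eta$ there is such a network whose minors $H$ all satisfy $|E(H)|\le\gamma|V(H)|$.

By the theorem of Kostochka [8] and Thomason [14], a graph with Hadwiger number at most $h$, where $h\ge2$, has $O(h\sqrt{\log h})$ edges per vertex. So $h(X,d)\le h$ implies $\gamma$-sparsity with $\gamma=O(h\sqrt{\log h})$.

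**Example 1.2.** (a) Give each edge of a connected graph $G$ a length in each direction, and let $d$ be the shortest path quasi-metric on $V(G)$. Then $G$ itself is an $(F,\eta)$-network for all $F,\eta$.

(b) Let $X\subset\mathbb R^2$ be bounded and convex, and let $d(x,y)=\|x-y|$ for an asymmetric norm. The segments joining the points of $F$, divided at their intersections, form a planar network. Hence $X$ is $3$-sparse. Comparing areas gives $n(\eta)\le(1+2D/\eta)^2$.

(c) Let $X$ be a closed connected surface of Euler genus $g$ with a Finsler metric, possibly irreversible. Join each ordered pair in $F$ by an almost shortest curve made of finitely many short geodesic arcs of an auxiliary Riemannian metric. Two such arcs have empty or connected intersection, so the union, suitably subdivided, is an embedded network. Its minors satisfy $|E|\le\min\{3|V|+3g,|V|^2/2\}$. Hence $X$ is $(3+2\sqrt g)$-sparse.

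For $0<\varepsilon\le D$ put
$$\Lambda(\varepsilon)=\log\frac{2D}{\varepsilon}\cdot\log\frac{2D\,n(\varepsilon/5)}{\varepsilon}.$$
Our main result, Theorem 3.1, gives a deterministic method which, on a $\gamma$-sparse space, evaluates any $f\in\mathcal S$ on a set $Z$ with
$$M(f,Z)\le m_N(f)+\varepsilon,\qquad |Z|\le C\gamma N\Lambda(\varepsilon),\tag{1.1}$$
where $C$ is absolute. In Example 1.2(b) the cost is $O(N\log^2(2D/\varepsilon))$, uniformly in the norm and the domain. The Piyavskii–Shubert rule fails to satisfy (1.1) even on an asymmetric interval (Remark 3.5).

Theorem 3.3 treats the further problem of locating an almost maximal point, with a benchmark given by a slight truncation of $f$. Section 4 contains the lower bounds. In particular, for the worst choice of lengths on a given graph, the price of not knowing $f$ is the Hadwiger number of the graph, up to logarithmic factors.

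The main new tool is Theorem 2.1, an inequality between minimal and maximal one-point extensions. Its proof uses the sampling argument of Clarkson and Shor [5]. It also uses the idea of contracting Voronoi cells to obtain a minor, applied to balls in digraphs by Browne and Chang [3]. Here cells of the two opposite orientations must be kept apart at the same time. The reweighting in Section 3 comes from Littlestone [9], Clarkson [4], and Brönnimann and Goodrich [2]. The weighted median over levels is in the spirit of searching with errors [12].

## 2. Results on cones

In this section $X$ is $\gamma$-sparse. A *lower cone* with apex $x$ and an *upper cone* with apex $z$ are the functions
$$a(v)=s-d(x,v),\qquad b(v)=s'+d(v,z),\qquad s,s'\in\mathbb R.$$
They are the minimal and the maximal extension in $\mathcal S$ of a single prescribed value. Their *overlap* is
$$\omega(a,b)=s-s'-d(x,z)=a(x)-b(x).$$
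All random cones below take finitely many values.

**Theorem 2.1.** *Let $a$ be a random lower cone and $b$ an independent random upper cone. Let $g\in\mathcal S$, $\delta>0$ and $0<\eta\le\Delta$. Suppose that always $a-g\le\Delta$ and $g-b\le\Delta$, and that*
$$\mathbb P\big(a(v)>g(v)\big)\le\delta,\qquad \mathbb P\big(b(v)<g(v)\big)\le\delta\qquad(v\in X).$$
*Then, with $L=1+\lfloor\log_2(4\Delta/\eta)\rfloor$,*
$$\mathbb P\big(\omega(a,b)\ge\eta\big)\le34\,\gamma L\delta.$$

*Proof.* Denote the last probability by $I$. Let $F$ be the set of possible apexes, and let $G$ be an $(F,\eta/2)$-network as in the definition of $\gamma$-sparsity. On $V(G)$ define the *scores* of the cones by
$$p_a(v)=s-d_G(x,v)-g(v),\qquad p_b(v)=g(v)-s'-d_G(v,z).$$
Since $d_G\ge d$, all scores are at most $\Delta$. At a fixed vertex, each of the two random scores is positive with probability at most $\delta$.

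Put $\lambda(u,v)=d_G(u,v)+g(v)-g(u)$. This is nonnegative because $g\in\mathcal S$. By the triangle inequality, all lower and upper cones satisfy
$$p_a(u)-p_a(v)\le\lambda(u,v),\qquad p_b(v)-p_b(u)\le\lambda(u,v).\tag{2.1}$$

Call a pair $(a,b)$, with apexes $x,z$, *regular* if $\omega(a,b)\ge\eta$, $p_b(x)\le0$ and $p_a(z)\le0$. By independence, the pair is regular with probability at least $I-2\delta$.

For each regular pair fix a shortest path $P$ of $G$ from $x$ to $z$. If $u$ precedes $v$ on $P$, both inequalities (2.1) are equalities for this pair. So $p_a$ is nonincreasing and $p_b$ is nondecreasing along $P$, and
$$p_a(v)+p_b(v)=s-s'-d_G(x,z)\ge\eta/2\qquad(v\in P).$$
The vertices where $p_a\ge p_b$ form an initial segment of $P$, its *head*. The remaining vertices form its *tail*. By regularity, the head contains $x$ and the tail contains $z$. On $P$ put
$$\sigma=\max\{p_a,p_b\}\in[\eta/4,\Delta].$$
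We say that a further cone *disturbs* the pair if its score is at least $\sigma(v)$ at some $v\in P$.

First we show that an independent copy of either random cone disturbs a fixed regular pair with probability at most $2L\delta$. The function $\sigma$ is monotone on the head and on the tail. Divide each of them into at most $L$ blocks of consecutive vertices, according to the interval $[2^j\eta/4,2^{j+1}\eta/4)$ containing $\sigma$. If $v$ belongs to a block with first vertex $u$ and last vertex $u'$, then
$$\lambda(u,v)=|\sigma(u)-\sigma(v)|<\sigma(v),\qquad \lambda(v,u')=|\sigma(v)-\sigma(u')|<\sigma(v).$$
By (2.1), a lower cone with score at least $\sigma(v)$ at $v$ has a positive score at $u'$. An upper cone with this property has a positive score at $u$. In either case there are at most $2L$ vertices to consider, which proves the assertion.

Now we construct a minor. Put $k=1+\lfloor1/(8L\delta)\rfloor$ and take mutually independent copies $a_1,\dots,a_k$ of $a$ and $b_1,\dots,b_k$ of $b$. *Keep* $(i,j)$ if $(a_i,b_j)$ is regular and none of the other $2(k-1)$ sampled cones disturbs it. Since $2(k-1)\cdot2L\delta\le1/2$, the expected number of kept pairs is at least $k^2(I-2\delta)/2$.

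Let $A_i$ be the union of the heads of the kept pairs with first index $i$. Let $B_j$ be the union of the tails of those with second index $j$. Each nonempty set among these is connected, being a union of paths through a common apex.

These $2k$ sets are pairwise disjoint. Indeed, at a vertex of $B_j$, the score of $b_j$ is strictly larger than all the other sampled scores. At a vertex of $A_i$, the score of $a_i$ is at least every sampled score, and is strictly larger than that of $a_{i'}$ for $i'\ne i$.

For each kept pair $(i,j)$, an edge of its path joins $A_i$ to $B_j$. Contracting the nonempty sets gives a minor of $G$ with at most $2k$ vertices and a distinct edge for each kept pair. So at most $2\gamma k$ pairs are kept. Taking expectations,
$$I-2\delta\le4\gamma/k\le32\gamma L\delta,$$
and the theorem follows. $\square$

**Corollary 2.2.** *Let $a,b$ be independent random lower and upper cones, all of whose values lie in one interval of length $\Delta\ge\eta>0$. Let $L$ be as above, and suppose that $I=\mathbb P(\omega(a,b)\ge\eta)>0$. Then*
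$$\max_{v\in X,\ t\in\mathbb R}\ \min\big\{\mathbb P(a(v)\ge t),\ \mathbb P(b(v)\le t)\big\}\ \ge\ \frac{I}{34\gamma L}.\tag{2.2}$$

*Proof.* The expression being maximized takes finitely many values, so the maximum $\delta$ exists. It is positive because $I>0$, and we may assume $\delta<1$. Define
$$g(v)=\min\{t:\mathbb P(b(v)\le t)>\delta\}.$$
Every upper cone satisfies $b(u)\le b(v)+d(u,v)$. Therefore $g(u)\le g(v)+d(u,v)$, that is, $g\in\mathcal S$.

The definition of $g$ gives $\mathbb P(b(v)<g(v))\le\delta$. The definition of $\delta$, applied with $t=g(v)$, gives $\mathbb P(a(v)\ge g(v))\le\delta$. Finally, $g(v)$ is a value of one of the cones, so $a-g\le\Delta$ and $g-b\le\Delta$. Theorem 2.1 yields $I\le34\gamma L\delta$. $\square$

*Remark 2.3.* An evaluation at the point $v$ in (2.2) is useful whatever its outcome. If $f(v)\le t$, it proves $f(x)\le s$ for many lower cones $s-d(x,\cdot)$. If $f(v)>t$, it shows that many upper cones do not majorize $f$.

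## 3. The sequential method

Let $N\ge1$ be an integer, let $0<\varepsilon\le D$, and put $\eta=\varepsilon/5$. Evaluate $f$ at a fixed point $\theta$ and subtract this value, so that $f(\theta)=0$. Then $0\le m_N(f)\le D$.

Fix an $\eta$-net $F$ with $n=n(\eta)$ points, and let $J=1+\lfloor D/\eta\rfloor$. For each *level* $j\in\{1,\dots,J\}$ and $x,y,z\in F$ define the cones
$$a_{j,x}(v)=(j+3)\eta-d(x,v),\qquad b_{j,y,z}(v)=(j+2)\eta-d(y,z)+d(v,z).$$
All their values lie in $[-D,3D]$. We say that the pair $(y,z)$ *covers* $x$ if $d(x,z)\le d(y,z)$. In that case
$$\omega(a_{i,x},b_{j,y,z})\ge\eta\qquad\text{whenever }i\ge j.\tag{3.1}$$

For each level we maintain a set $Y_j\subset F$, initially $F$, and weights $w_j(y,z)\ge0$ on $F^2$, initially $1$. Let $W_j$ be their sum, and put $\Phi_j=|Y_j|W_j$. As soon as $Y_j=\emptyset$ or $W_j<1$, the level is permanently retired. The other levels are *active*, and $\Phi$ denotes the sum of $\Phi_j$ over them.

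While there is an active level, perform (R) if it applies, and (E) otherwise.

**(R) Reweighting.** Suppose that for some active $j$ and some $x\in F$, the pairs covering $x$ have total $w_j$-weight less than $W_j/(2N)$. Choose one such $j,x$. Double the weights of these pairs, and then multiply all weights of level $j$ by $2^{-1/N}$.

**(E) Evaluation.** Choose $j_0$ such that the active levels $\ge j_0$ carry at least half of $\Phi$, and so do the active levels $\le j_0$. Consider the following independent random cones.

- To obtain $a=a_{i,x}$, choose an active $i\ge j_0$ with probability proportional to $\Phi_i$, and then $x$ uniformly in $Y_i$.
- To obtain $b=b_{j,y,z}$, choose an active $j\le j_0$ with probability proportional to $\Phi_j$, and then $(y,z)$ with probability $w_j(y,z)/W_j$.

Find $(v,t)$ attaining the maximum in (2.2), and evaluate $f(v)$. At every active level $j$, remove $x$ from $Y_j$ if $f(v)\le a_{j,x}(v)$, and set $w_j(y,z)=0$ if $f(v)>b_{j,y,z}(v)$.

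The probabilities in (E) are explicit finite sums, so with fixed rules for ties the method is deterministic. It uses neither the networks nor the value of $\gamma$. We denote it by $\mathcal A(N,\varepsilon)$.

**Theorem 3.1.** *Let $(X,d)$ be totally bounded and $\gamma$-sparse, and let $f\in\mathcal S$. Then*

(a) *$\mathcal A(N,\varepsilon)$ stops after at most $C\gamma N\Lambda(\varepsilon)$ evaluations, where $C$ is an absolute constant;*

(b) *the set $Z$ of evaluated points satisfies $M(f,Z)\le m_N(f)+\varepsilon$.*

*In particular, if $h(X,d)\le h$, the number of evaluations is $O(h\sqrt{\log h}\,N\Lambda(\varepsilon))$.*

*Proof.* (a) A step (R) multiplies $W_j$ by at most
$$\Big(1+\frac1{2N}\Big)2^{-1/N}\le e^{(1/2-\log2)/N}<1.$$
A step (E) increases no weight. Hence there are only finitely many steps (R), and $\Phi$ never increases.

At a step (E), reweighting does not apply. So at every active level $j$, each $x\in F$ is covered by pairs of total weight at least $W_j/(2N)$. By (3.1), $\mathbb P(\omega(a,b)\ge\eta)\ge1/(2N)$. Corollary 2.2 shows that both $\mathbb P(a(v)\ge t)$ and $\mathbb P(b(v)\le t)$ are at least
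$$\delta=\frac1{68\gamma LN},\qquad L=1+\lfloor\log_2(16D/\eta)\rfloor.$$

If $f(v)\le t$, the removals from the sets $Y_i$ decrease $\Phi$ by at least
$$\sum_{i\ge j_0}W_i\,\big|\{x\in Y_i:a_{i,x}(v)\ge t\}\big|=\mathbb P(a(v)\ge t)\sum_{i\ge j_0}\Phi_i\ge\frac{\delta\Phi}2,$$
where the sums run over active levels. If $f(v)>t$, the weights set to zero decrease $\Phi$ by at least
$$\sum_{j\le j_0}|Y_j|\sum_{b_{j,y,z}(v)\le t}w_j(y,z)=\mathbb P(b(v)\le t)\sum_{j\le j_0}\Phi_j\ge\frac{\delta\Phi}2.$$

Initially $\Phi=Jn^3$, and $\Phi\ge1$ as long as some level is active. Including the evaluation at $\theta$, the method therefore makes at most
$$2+136\,\gamma LN\log(Jn^3)$$
evaluations. Since $J\le6D/\varepsilon$, this proves (a).

(b) Choose the level $j$ with $m_N(f)<j\eta\le m_N(f)+\eta$. Some set $Z^*$ of at most $N$ points satisfies $M(f,Z^*)\le j\eta$. Move each of its points to a point of $F$ within $d^s$-distance $\eta$. Each of $f(z)$ and $d(x,z)$ increases by at most $\eta$. Thus the resulting set $Z'\subset F$ satisfies $M(f,Z')\le(j+2)\eta$, and the sets
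$$F_z=\{x\in F:f(z)+d(x,z)\le(j+2)\eta\},\qquad z\in Z',$$
have union $F$.

In each nonempty $F_z$ choose $y_z$ maximizing $d(\cdot,z)$. There are at most $N$ pairs $(y_z,z)$, and together they cover $F$. Moreover,
$$b_{j,y_z,z}(v)\ge f(z)+d(v,z)\ge f(v)\qquad(v\in X).$$
So step (E) never changes their weights at level $j$. A step (R) at this level doubles at least one of these weights, and hence multiplies their product by at least $2\cdot(2^{-1/N})^N=1$. The product stays at least $1$, and therefore so does $W_j$.

It follows that level $j$ is retired with $Y_j=\emptyset$. For each $x\in F$, some evaluated point $v$ thus satisfies $f(v)+d(x,v)\le(j+3)\eta$. Since $F$ is an $\eta$-net,
$$M(f,Z)\le(j+4)\eta\le m_N(f)+\varepsilon.\qquad\square$$

When the covering numbers grow polynomially, a single sequence of upper bounds competes with all $N$ at once.

**Corollary 3.2.** *Let $X$ be $\gamma$-sparse, with $\log n(\eta)=O(\log(1/\eta))$ as $\eta\to0$, and let $\alpha>0$. There are constants $c,C'>0$ and a sequential method whose upper bound $M_k$ after $k$ evaluations satisfies*
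$$M_f\le M_k\le m_{\lceil ck/\log^2k\rceil}(f)+C'k^{-\alpha}\qquad(f\in\mathcal S,\ k\ge2).$$

*Proof.* Run $\mathcal A(2^i,2^{-2\alpha i}D)$ for $i=0,1,\dots$, keeping all values. The stages $0,\dots,i$ use $O(2^i(i+1)^2)$ evaluations. For large $k$, a stage with $2^i\ge ck/\log^2k$ has therefore been completed, and its accuracy is $O(k^{-\alpha})$. For bounded $k$, use $M_k\le M_f+D$. $\square$

We turn to the location of an almost maximal point. Say that $Z$ *certifies accuracy $\varepsilon$* if $M(f,Z)-\max_Zf\le\varepsilon$. Any such set has at least
$$N_\varepsilon(f)=\min\{N:m_N(f)\le M_f+\varepsilon\}$$
points. This number is finite, being at most $n(\varepsilon)$.

**Theorem 3.3.** *Let $X$ be totally bounded and $\gamma$-sparse, and let $0<\eta<\varepsilon\le D$. There is a deterministic method which, for every $f\in\mathcal S$, certifies accuracy $\varepsilon+\eta$ after*
$$O\big(\gamma\,\Lambda(\eta)\,N_\varepsilon(\tilde f)\big)$$
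*evaluations, where $\tilde f=\min\{f,M_f-4\varepsilon\}$. Every method needs at least $N_\varepsilon(\tilde f)$ evaluations to certify accuracy $\varepsilon$ for $\tilde f$, which is a member of $\mathcal S$ within uniform distance $4\varepsilon$ of $f$.*

*Proof.* Truncation preserves $\mathcal S$, so only the first assertion needs proof. For $N=1,2,4,\dots$ proceed as follows. Apply $\mathcal A(N,\eta)$ to $f$, obtaining $Z_1$, and put $s=M(f,Z_1)-4\varepsilon$. Apply $\mathcal A(N,\eta)$ to $\min\{f,s\}$, obtaining $Z_2$. Stop if $Z_2$ certifies accuracy $\varepsilon+\eta$ for $f$. By Theorem 3.1(a), it suffices to show that this happens whenever $N\ge N_\varepsilon(\tilde f)$.

For $M_f-4\varepsilon\le r\le M_f$ we have $\min\{f,r\}\le\tilde f+r-(M_f-4\varepsilon)$, and hence
$$m_N(\min\{f,r\})\le r+\varepsilon.\tag{3.2}$$
Taking $r=M_f$ gives $M_f-4\varepsilon\le s\le M_f-3\varepsilon+\eta$. We may therefore take $r=s$, and obtain
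$$M(\min\{f,s\},Z_2)\le s+\varepsilon+\eta<M_f.$$

Let $m=\max_{Z_2}f$. If $m\le s$, the left side would equal $M(f,Z_2)\ge M_f$. So $m>s$. Then $f\le\min\{f,s\}+m-s$ on $Z_2$, which gives $M(f,Z_2)\le m+\varepsilon+\eta$. $\square$

*Remark 3.4.* One cannot replace $\tilde f$ by $f$ in the upper estimate. On a star with $k$ edges of length $1$, let $f$ equal $1$ at one leaf and $0$ elsewhere. The centre alone gives the bound $M_f=1$, so $N_\varepsilon(f)=1$. Certifying an accuracy below $1$ requires finding that leaf, which takes $k$ evaluations in the worst case.

*Remark 3.5.* The choice of points in [10] does not satisfy (1.1). Let $X=[0,1]$, $\theta=0$, $f=0$, and $d(x,y)=\max\{x-y,A(y-x)\}$ with $A\ge2$. The first point chosen after $\theta$ is $1$.

If $c$ is the smallest positive evaluated point, then $U_Zf(x)=\min\{x,A(c-x)\}$ on $[0,c]$. Its only maximum point there is $Ac/(A+1)$, and this is also its maximum value there. After $k$ evaluations besides $\theta$, the upper bound is consequently at least $(A/(A+1))^k$. This is at least $1/2$ for $k\le A/2$.

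On the other hand, equally spaced points give $m_N(f)\le1/N$. So $\mathcal A(8,1/8)$ reaches the bound $1/4$ after $O(\log^2A)$ evaluations.

*Remark 3.6.* The conjugate quasi-metric $\bar d(x,y)=d(y,x)$ has the same networks as $d$. Applying the results to $-f$ and $\bar d$ gives the corresponding statements for the minimum of $f$.

## 4. Lower bounds

We first show that the dependence on the Hadwiger number in Theorem 3.1 is optimal up to logarithms, on every connected graph.

**Theorem 4.1.** *Let $G$ be a connected graph with Hadwiger number $h\ge2$. There is a shortest path metric on $G$, with $\Lambda(1/2)=O(\log h)$, for which every deterministic method guaranteeing $M(f,Z)\le m_1(f)+1/2$ needs at least $h$ evaluations on some $f\in\mathcal S$. A randomized method with the same guarantee needs at least $(h+1)/2$ in expectation on some $f$.*

*Proof.* Extend the branch sets of a complete minor to a partition of $V(G)$ into connected, pairwise adjacent sets $V_1,\dots,V_h$. Give the edges inside these sets length $1/(10|V(G)|)$, and the other edges length $1$. Distances within a set are at most $1/10$, and distances between different sets lie in $[1,11/10]$. In particular $n(1/10)\le h$.

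Let $f_i$ equal $-1$ on $V_i$ and $0$ elsewhere. Then $f_i\in\mathcal S$ and $m_1(f_i)\le1/10$, whereas $M(f_i,Z)\ge1$ if $Z$ misses $V_i$. So the method must visit $V_i$, and until then it sees only zeros.

For a deterministic method, the times of these first visits, for $i=1,\dots,h$, are therefore distinct positive integers. Their maximum is at least $h$ and their mean is at least $(h+1)/2$. Averaging over the random choices proves the last assertion. $\square$

The next theorem shows that the product of the two logarithms is also nearly necessary.

**Theorem 4.2.** *There are finite quasi-metric spaces with $h(X,d)\le7$ and arbitrarily large $D$ on which every deterministic method guaranteeing $M(f,Z)\le m_3(f)+1/2$ needs, for some $f\in\mathcal S$, at least*
$$c\,\frac{\Lambda(1/2)}{\log\log D}$$
*evaluations. Here $c>0$ is absolute.*

*Proof.* Fix integers $r\ge2$ and $k\ge1$, and consider the words of length at most $k$ over $\{1,\dots,r\}$. The $K=r^k$ words of length $k$ are the *leaves*. Let $\nu(u)\in\{1,\dots,K\}$ be the lexicographic position of a leaf $u$. Put
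$$c_{ij}=3^{\,r-(j-i)}K\quad(1\le i\le j\le r),\qquad S=3^rK,\qquad R=S+2K.$$

*The space.* There are two *inner points* $p_u,q_u$ for each nonempty word $u$. For each word $u$ of length less than $k$, including the empty word, there is an array of inner points $(u;i,j)$, $1\le i<j\le r$. In addition there are a point $x_u$ for each leaf $u$ and one point $o$. Draw the following arcs.

1. Row $i$ of the array $u$ is $p_{ui}\to(u;i,i+1)\to\dots\to(u;i,r)$. Its arc entering $(u;i,j)$ has length $2c_{ij}=c_{i,j-1}-c_{ij}$.
2. Column $j$ of the array $u$ is $(u;1,j)\to\dots\to(u;j-1,j)\to q_{uj}$. Its arc leaving $(u;i,j)$ has length $2c_{ij}=c_{i+1,j}-c_{ij}$.
3. For nonempty $u$ of length less than $k$, the arcs $p_{ui}\to p_u$ and $q_u\to q_{ui}$ have length $0$.
4. Each inner point has an arc of length $S$ to $o$.
5. For a leaf $u$, the arc $x_u\to p_u$ has length $2K$, and $x_u\to o$ has length $R-\nu(u)$.

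Give the reverse of each arc length $2R$, and let $d$ be the shortest path distance. There is no cycle of length zero, so $d$ is a quasi-metric. We have $|X|\le4rK$ and $2R\le D\le3R$.

To bound the Hadwiger number, delete $o$ and the points $x_u$, which have then become pendant, and add all edges $p_uq_u$. The resulting graph is obtained by gluing, along these edges, one piece for each array. The piece of $u$ consists of the array, the points $p_{ui},q_{ui}$, and, for nonempty $u$, the points $p_u,q_u$. Without the last two points it is planar: it is a triangular half of a square grid with each diagonal vertex replaced by an edge. So no piece has a $K_7$ minor, and gluing along edges creates none. Restoring the deleted points shows that $h(X,d)\le7$.

*The functions.* Fix a leaf $w$. For each prefix $ui$ of $w$, mark row $i$ and column $i$ of the array $u$; these are disjoint. On them put
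$$f_w(p_{ui})=S,\qquad f_w(u;i,j)=c_{ij}\quad(j>i),$$
$$f_w(q_{ui})=-S,\qquad f_w(u;j,i)=-c_{ji}\quad(j<i).$$
Put $f_w=0$ at all other points. Let $f_w^+$ be obtained from $f_w$ by changing the value at $x_w$ to $R-\nu(w)$.

Both functions belong to $\mathcal S$, because along no arc do they drop by more than its length. On marked rows and columns the drop equals the length. On an unmarked row the values are $0$ or $-c_{ij}$, so the drop on entering $(u;i,j)$ is at most $c_{ij}$. On an unmarked column the values are $0$ or $c_{ij}$, so the drop on leaving $(u;i,j)$ is at most $c_{ij}$. There is no drop on arcs of type 3, since $u$ is a prefix of $w$ whenever $ui$ is. Types 4 and 5 are immediate, using $f_w(p_w)=S$. For the reversed arcs, note that all values lie in $[-R,R]$.

*Three points suffice.* Take $Z=\{o,x_w,q_w\}$. Then $U_Zf_w\le S$ at $o$, at $x_w$ and at all inner points. If $\nu(u)>\nu(w)$, the point $o$ gives $U_Zf_w(x_u)\le R-\nu(w)-1$.

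If $\nu(u)<\nu(w)$, then $u$ and $w$ begin with $u_0i$ and $u_0j$, respectively, for some word $u_0$ and $i<j$. There is a path from $x_u$ through $p_{u_0i}$, $(u_0;i,j)$ and $q_{u_0j}$ to $q_w$, of length $2K+2(S-c_{ij})$. Hence
$$U_Zf_w(x_u)\le R-2c_{ij}\le R-6K.$$
Altogether $m_3(f_w)\le R-\nu(w)-1$.

On the other hand, if a set $Z$ misses $x_w$, then $f_w^+=f_w$ on $Z$, and so $M(f_w,Z)\ge R-\nu(w)$. The method must therefore evaluate $f_w$ at $x_w$.

*Finding $x_w$ is expensive.* The value of $f_w$ at an inner point is determined by at most two questions of the form "is $u$ a prefix of $w$?". We count an evaluation at $x_u$ as this question for the leaf $u$.

An adversary keeps a current word, initially empty, and a list of its surviving children, initially all $r$. It answers yes for prefixes of the current word and no otherwise. If the word asked about begins with a surviving child, that child is removed. When one child remains, it becomes the current word, and all its children survive.

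Every leaf below a surviving child is consistent with the answers given. It takes $k(r-1)$ removals for the current word to become a leaf, and before that no leaf receives the answer yes. Thus for some $w$ the method needs at least $k(r-1)/2$ evaluations.

Finally, take $k=\lceil r/\log_2r\rceil$ and let $r\to\infty$. Then $\log D$ is of order $r$ and $\log|X|=O(r)$, so $\Lambda(1/2)=O(r^2)$. The number $k(r-1)/2$ is of order $r^2/\log r$, which proves the theorem. $\square$
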